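\documentclass[11pt,reqno]{amsart}
\usepackage{fullpage,times,amssymb,amsmath,natbib}
\usepackage{algorithmic,algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\reals}{{\mathbb R}}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{Affine Invariant H\"older Smooth Minimization with Fixed Step Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the complexity bound of d'Aspremont, Guzm\'an and Jaggi for minimizing a H\"older smooth convex function with a $p$-uniformly convex prox, when neither the H\"older exponent nor its constant is known. The proof involves no adaptive mechanism. A standard accelerated method, with weights fixed in advance from the target precision, the iteration budget and the range of the prox, attains the bound for all exponents at once, and its constant is no larger than the original one. The affine invariant bounds of these authors follow, including the one based on the regularity constant.
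\end{abstract}
\maketitle

\section{Introduction}\label{s:intro}
We show that a first-order method can have optimal complexity for every degree of H\"older smoothness without ever estimating smoothness. The problem we consider is
\begin{equation}\label{eq:pb}
\begin{array}{ll}
\mbox{minimize} & f(x)\\
\mbox{subject to} & x\in Q,
\end{array}
\end{equation}
with $f$ convex and $Q\subset\reals^n$ a compact convex set with nonempty interior. Suppose that $\nabla f$ is H\"older continuous with exponent $\sigma-1$ and constant $L_\sigma$, and that $Q$ has a $p$-uniformly convex prox with values in $[0,D]$. The main result of \citet[Cor.\,4.12]{AGJ} is that a method which knows neither $\sigma$ nor $L_\sigma$ can reach precision $\varepsilon$ in
\begin{equation}\label{eq:agj}
\inf_{1<\sigma\leq 2} C(p,\sigma)K_\sigma
\end{equation}
iterations, up to rounding, where $\rho\triangleq(p+1)\sigma-p$ and
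\[
K_\sigma\triangleq\left(\frac{D^\sigma L_\sigma^p}{\varepsilon^p}\right)^{1/\rho},
\qquad
C(p,\sigma)\triangleq\frac{\rho}{\sigma}\left(\frac{2(p-\sigma)}{p\sigma}\right)^{(p-\sigma)/\rho}2^{2\sigma/\rho}.
\]
This bound becomes affine invariant when the norm is the Minkowski gauge of $Q$ and the prox minimizes $D$. The rate goes back to \citet{NN85} when the smoothness is known, and adaptivity for $p=2$ to \citet{Lan15} and \citet{Nes15}.

All proofs of adaptive bounds of this type that we know of have two parts. The first is a one-step inequality. The second analyzes a feedback rule that fits the method to $f$. In \citep{Nes15,AGJ} this rule is a line search, so one must prove that it terminates, bound the parameter it accepts, and solve a nonlinear recursion for the weights. \citet{DG21} streamline the first part for uniformly convex prox functions, but their weights are still defined implicitly from the smoothness of $f$. Other feedback rules use level sets and gap reduction phases \citep{Lan15}, local curvature estimates \citep{LL23}, or a balance equation whose solution must then be bounded \citep{RKWAC24}, the last two in Euclidean norms. Recent methods also rely on backtracking \citep{ZG26} or, in $\ell_p$ geometry, on adaptive regularization \citep{LZH26}.

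Our proof has no second part. Consider an accelerated method run for $T$ steps with cumulative weights $\eta t^2$. Its error bound is a sum of two terms. Keeping the first below $\varepsilon/2$ bounds $\eta$ from below, and this constraint does not involve $f$. Keeping the second below $\varepsilon/2$ bounds $\eta$ from above, in terms of $\sigma$ and $L_\sigma$. A line search looks for the largest admissible weights. We take the smallest ones, which are known in advance, and it only remains to evaluate a sum of powers.

The method and its one-step inequality, proved in Section~\ref{s:algo}, are classical. Our contribution is the remark that this choice of $\eta$ makes the rest of the analysis unnecessary. A related idea appears in \citep{ZG25}, where a Euclidean method for H\"older smooth compositions is tuned through one aggregate smoothness constant.

We prove the bound~\eqref{eq:agj} in Section~\ref{s:holder}, under the original hypotheses and for a simpler algorithm. Like Algorithm~3 of \citep{AGJ}, which has no stopping rule, it is given $\varepsilon$ and an iteration count $T$. Unlike that algorithm, it uses $T$ and $D$ to set its steps, and Section~\ref{ss:budget} covers the case where no budget is given. We derive the affine invariant bounds in Section~\ref{s:aff} and specialize them to $\ell_p$ balls in Section~\ref{s:lp}.

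\section{Accelerated Minimization Algorithm}\label{s:algo}
We fix a norm $\|\cdot\|$ and write $f^\star$ for the optimal value of~\eqref{eq:pb}. For each $\sigma\in(1,2]$, let $L_\sigma\in(0,\infty]$ satisfy $\|\nabla f(x)-\nabla f(y)\|_*\leq L_\sigma\|x-y\|^{\sigma-1}$ on $Q$. Convexity and integration along a segment give
\begin{equation}\label{eq:holder}
0\leq f(y)-f(x)-\langle\nabla f(x),y-x\rangle\leq\frac{L_\sigma}{\sigma}\|y-x\|^\sigma,\qquad x,y\in Q,
\end{equation}
which is all we use about $f$. The {\em prox} is a bounded, subdifferentiable convex function $\Psi$ on $Q$, which is {\em $p$-uniformly convex} for some $2\leq p<\infty$. This means that
\begin{equation}\label{eq:uc}
\Psi(y)\geq\Psi(x)+\langle\nabla\Psi(x),y-x\rangle+\frac1p\|y-x\|^p,\qquad x\in\operatorname{int}Q,\ y\in Q,
\end{equation}
where $\nabla\Psi(x)$ is a subgradient. We normalize $\min_Q\Psi=0$ and set $D\triangleq\sup_Q\Psi$. If $\phi$ is the sum of $\Psi$ and an affine function, and $z$ minimizes $\phi$ over $Q$, then first-order optimality gives\footnote{This also holds when $z$ is on the boundary. For interior $u$, let $w=z+s(u-z)$ with $0<s<1$. Inequality~\eqref{eq:uc} holds for $\phi$. At $(w,z)$ it gives $\langle\nabla\phi(w),u-z\rangle\geq0$, so at $(w,u)$ it gives $\phi(u)\geq\phi(z)+\|u-w\|^p/p$. Now let $s\to0$. For $u$ on the boundary, approach $u$ along a segment from the interior and use the convexity of $\phi$.}
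\begin{equation}\label{eq:growth}
\phi(u)\geq\phi(z)+\frac1p\|u-z\|^p,\qquad u\in Q.
\end{equation}

Algorithm~\ref{alg} is the variant of the method of \citet{Nes05} with one subproblem per iteration \citep{Tse08,GN18}, which \citet{DG21} use with a uniformly convex prox. Each iteration evaluates one gradient.

\begin{algorithm}[ht]
\caption{Accelerated method with given weights.\label{alg}}
\begin{algorithmic}[1]
\REQUIRE Weights $0=A_0<A_1<\dots<A_T$, with $\alpha_t\triangleq A_t-A_{t-1}$ and $\tau_t\triangleq\alpha_t/A_t$.
\STATE Set $\phi_0=\Psi$ and $y_0=z_0=\argmin_Q\Psi$.
\FOR{$t=1,\ldots,T$}
\STATE $x_t=(1-\tau_t)y_{t-1}+\tau_tz_{t-1}$
\STATE $\phi_t=\phi_{t-1}+\alpha_t\ell_t$, where $\ell_t(u)\triangleq f(x_t)+\langle\nabla f(x_t),u-x_t\rangle$
\STATE $z_t=\argmin_Q\phi_t$
\STATE $y_t=(1-\tau_t)y_{t-1}+\tau_tz_t$
\ENDFOR
\RETURN $y_T$
\end{algorithmic}
\end{algorithm}

We measure progress by the gap $G_t\triangleq A_tf(y_t)-\phi_t(z_t)$, which starts at $G_0=0$. Since $\phi_t\leq\Psi+A_tf$ on $Q$, we have $\phi_t(z_t)\leq D+A_tf^\star$, hence
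\begin{equation}\label{eq:cert}
f(y_t)-f^\star\leq\frac{D+G_t}{A_t},\qquad t\geq1.
\end{equation}
The next lemma bounds the growth of the gap in one iteration.

\begin{lemma}\label{lem:step}
Suppose $L_\sigma<\infty$ and let $b_t\triangleq L_\sigma A_t\tau_t^\sigma$. If $p>\sigma$, then
\[
G_t-G_{t-1}\leq\frac{b_t^q}{\sigma q},\qquad\mbox{where } q\triangleq\frac{p}{p-\sigma}.
\]
If $p=\sigma=2$ and $b_t\leq1$, then $G_t\leq G_{t-1}$.
\end{lemma}
\begin{proof}
Let $r=\|z_t-z_{t-1}\|$, so that $\|y_t-x_t\|=\tau_tr$. The function $\ell_t$ is affine and lies below $f$, so~\eqref{eq:holder} gives
\[
A_tf(y_t)\leq A_t\ell_t(y_t)+\frac{b_t}{\sigma}r^\sigma
\leq A_{t-1}f(y_{t-1})+\alpha_t\ell_t(z_t)+\frac{b_t}{\sigma}r^\sigma.
\]
Applying~\eqref{eq:growth} to $\phi_{t-1}$ gives
\[
\phi_t(z_t)\geq\phi_{t-1}(z_{t-1})+\alpha_t\ell_t(z_t)+\frac1pr^p.
\]
Subtracting, we get $G_t-G_{t-1}\leq b_tr^\sigma/\sigma-r^p/p$, which settles the case $p=\sigma$. When $p>\sigma$, the right-hand side is largest at $r^{p-\sigma}=b_t$, where it equals $(1/\sigma-1/p)b_t^q=b_t^q/(\sigma q)$.
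\end{proof}

Eliminating $r$ by maximization is a device used in \citep{Lan12,RKWAC24}. It is an equivalent form of the inexact gradient argument of \citet{DGN14}.

\section{H\"older Smooth Functions \& Fixed Step Sizes}\label{s:holder}

\subsection{Choosing the Weights}
The term $D/A_T$ in~\eqref{eq:cert} equals $\varepsilon/2$ when $A_T=2D/\varepsilon$. We let the weights grow quadratically up to this value, setting
\begin{equation}\label{eq:weights}
A_t\triangleq\eta t^2,\qquad\eta\triangleq\frac{2D}{\varepsilon T^2}.
\end{equation}
These weights do not depend on $f$. To state the main result, we write $m\triangleq1+(2-\sigma)q$ when $p>\sigma$, and
\[
c(p,\sigma)\triangleq\left(\frac{2^{(\sigma+1)p}}{(\sigma qm)^{p-\sigma}}\right)^{1/\rho}\quad\mbox{if }p>\sigma,
\qquad c(2,2)\triangleq\sqrt8.
\]

\begin{theorem}\label{th:main}
Let $\varepsilon>0$ and run Algorithm~\ref{alg} with the weights~\eqref{eq:weights}. If $T\geq c(p,\sigma)K_\sigma$ for some $\sigma\in(1,2]$, then $G_T\leq D$ and $f(y_T)-f^\star\leq\varepsilon$.
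\end{theorem}
\begin{proof}
By~\eqref{eq:cert}, it is enough to prove $G_T\leq D$. Here $b_t=L_\sigma\eta\,(2t-1)^\sigma t^{2-2\sigma}$. If $p=\sigma=2$, then $b_t\leq4L_2\eta=8K_2^2/T^2\leq1$, so $G_T\leq0$ by Lemma~\ref{lem:step}.

Suppose $p>\sigma$. Jensen's inequality gives $(2t-1)^{\sigma q}\leq\int_{t-1}^t(2s)^{\sigma q}ds$, and $t^{2-2\sigma}\leq s^{2-2\sigma}$ for $0<s\leq t$. Summing the bounds of Lemma~\ref{lem:step}, we obtain
\[
G_T\leq\frac{(2^\sigma L_\sigma\eta)^q}{\sigma q}\int_0^Ts^{(2-\sigma)q}\,ds
=\frac{T^{1-\sigma q}}{\sigma qm}\left(\frac{2^{\sigma+1}L_\sigma D}{\varepsilon}\right)^q
=D\left(\frac{c(p,\sigma)K_\sigma}{T}\right)^{\rho/(p-\sigma)}\leq D,
\]
where the last equality uses $\sigma q-1=\rho/(p-\sigma)$ and $q-1=\sigma/(p-\sigma)$.
\end{proof}

The exponent $\sigma$ appears only in the analysis, so the method succeeds for every budget larger than
\[
T^\star\triangleq\inf_{1<\sigma\leq2}c(p,\sigma)K_\sigma.
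\]

\subsection{Comparing the Constants}
The following calculation shows that $T^\star$ is at most the bound~\eqref{eq:agj}.

\begin{lemma}\label{lem:const}
We have $c(p,\sigma)\leq C(p,\sigma)$ for all $1<\sigma\leq2\leq p<\infty$.
\end{lemma}
\begin{proof}
Since $C(2,2)=4$, we may assume $p>\sigma$. Let $\theta=\sigma/p$, $\nu=\sigma-1$ and $k=\rho/\sigma=(\nu+\theta)/\theta$. Using $\log x\geq1-1/x$ in each term, together with $(1-\theta)(m-2)=\theta-\nu$, we get
\[
\frac\rho p\log\frac{C(p,\sigma)}{c(p,\sigma)}
=\theta\log k+\nu\log\frac k2+(1-\theta)\log\frac m2
\geq\frac{\nu^2}{\nu+\theta}-\frac{\nu-\theta}{m}.
\]
This is nonnegative because $m\geq1$ and $\nu^2/(\nu+\theta)\geq\max\{0,\nu-\theta\}$.
\end{proof}

This completes the proof of~\eqref{eq:agj}.

\subsection{Running Without a Budget}\label{ss:budget}
The gap $G_T$ can be computed from function values, so doubling the budget gives a method that also knows when to stop.

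\begin{corollary}\label{cor:double}
Run Algorithm~\ref{alg} with the weights~\eqref{eq:weights} for $T=1,2,4,\ldots$, until a run ends with $G_T\leq D$. This returns an $\varepsilon$-solution after at most $\max\{1,4T^\star\}$ gradient evaluations in total.
\end{corollary}
\begin{proof}
The output is an $\varepsilon$-solution by~\eqref{eq:cert}. If the last budget is $T>1$, the run with budget $T/2$ failed, so $T/2\leq T^\star$ by Theorem~\ref{th:main}. The total cost is $2T-1\leq4T^\star$.
\end{proof}

For completeness, we show that Lemma~\ref{lem:step} also gives the constant $C(p,\sigma)$ with iterates that depend on neither $T$ nor $D$. This is a shortened form of the line search argument in \citep[\S4.3]{AGJ}, and nothing else here relies on it. Let $k=\rho/\sigma\in[1,p]$ and $B\triangleq(\sigma q\varepsilon/2)^{(p-\sigma)/\sigma}L_\sigma^{-p/\sigma}$, with $B\triangleq1/L_2$ if $p=\sigma$.

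\begin{proposition}\label{prop:ls}
Start from $M=M_0>0$. At iteration $t$ of Algorithm~\ref{alg}, define $A_t$ by $MA_t\tau_t^p=1$, and while $G_t>\varepsilon A_t/2$, double $M$ and redo the iteration. If $L_\sigma<\infty$ and $M_0\leq2/B$, then $f(y_t)-f^\star\leq\varepsilon$ for all $t\geq C(p,\sigma)K_\sigma$.
\end{proposition}
\begin{proof}
For each trial, let $w\triangleq A_t\tau_t^k=\tau_t^{k-p}/M=A_t^{1-k/p}M^{-k/p}$. If $w\leq B$, Lemma~\ref{lem:step} gives $G_t-G_{t-1}\leq\varepsilon\alpha_t/2$ and the trial is accepted. Each search terminates, since $w\leq\alpha_t\to0$ as $M\to\infty$.

Initially $w=1/M_0\geq B/2$. A doubling occurs only when $w>B$, and it divides $w$ by at most two because $\tau_t$ does not increase. Passing to the next iteration keeps $M$ and increases $A_t$, so it does not decrease $w$. Hence $w\geq B/2$ throughout. By concavity, $A_t^{1/k}-A_{t-1}^{1/k}\geq w^{1/k}/k$, so $A_t\geq(B/2)(t/k)^k$. This is at least $2D/\varepsilon$ when $t\geq k(4D/(\varepsilon B))^{1/k}=C(p,\sigma)K_\sigma$, and we conclude by~\eqref{eq:cert}.
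\end{proof}

A condition on $M_0$ is also implicit in \citep{AGJ}, where $M_0=1$. Indeed, multiplying $f$ and $\varepsilon$ by a factor tending to zero leaves~\eqref{eq:agj} unchanged, while each fixed iterate of the line search method tends to the starting point. Theorem~\ref{th:main} and Corollary~\ref{cor:double} need no such condition.

\section{Affine Invariant Bounds}\label{s:aff}
Let $P$ be a nonsingular matrix, and replace $(f,Q,\Psi)$ by $(f\circ P,P^{-1}Q,\Psi\circ P)$. The weights~\eqref{eq:weights} do not change. By induction, $\ell_t$ and $\phi_t$ become $\ell_t\circ P$ and $\phi_t\circ P$, and every iterate is multiplied by $P^{-1}$. The method is therefore affine invariant.

To get invariant bounds we follow \citet{AGJ}. Let $\|\cdot\|$ be the Minkowski gauge of $Q$, where $Q=-Q$, and write $L_{\sigma,Q}$ for the best H\"older constants in this norm. Let $D_{p,Q}$ be the infimum of $\sup_Q\Psi$ over all $p$-uniformly convex $\Psi\geq0$ with $\Psi(0)=0$. The dual norm is {\em $\Delta_Q$-regular} in the sense of \citet{JN08} if there are a norm $\pi$ and a number $\mu\in[1,\Delta_Q]$ such that $\pi^2/2$ has a $\mu$-Lipschitz gradient with respect to $\pi$, and
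\[
\|g\|_*^2\leq\pi(g)^2\leq\frac{\Delta_Q}{\mu}\|g\|_*^2,\qquad g\in\reals^n.
\]
Since $P$ is an isometry between the gauges of $P^{-1}Q$ and $Q$, the constants $L_{\sigma,Q}$, $D_{p,Q}$ and $\Delta_Q$ are invariant. We now recover both invariant bounds of \citep[\S4.3 and Prop.\,3.9]{AGJ}.

\begin{corollary}\label{cor:aff}
Algorithm~\ref{alg} with the weights~\eqref{eq:weights} returns an $\varepsilon$-solution in each of the following cases.
\begin{enumerate}
\item[(i)] The prox attains $D_{p,Q}$, and $T\geq C(p,\sigma)\big(D_{p,Q}^\sigma L_{\sigma,Q}^p/\varepsilon^p\big)^{1/\rho}$ for some $\sigma\in(1,2]$.
\item[(ii)] The prox is $\Delta_Qh^*$, where $h^*$ is the conjugate of $h\triangleq\pi^2/2$, and $T\geq\sqrt{4L_{2,Q}\Delta_Q/\varepsilon}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) is Theorem~\ref{th:main} with Lemma~\ref{lem:const}. For (ii) we use the usual conjugacy argument. Given $x$, pick $g$ with $h^*(x)=\langle g,x\rangle-h(g)$, so $\nabla h(g)=x$. Regularity gives $h(g+d)\leq h(g)+\langle d,x\rangle+\Delta_Q\|d\|_*^2/2$, hence
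\[
h^*(y)\geq\sup_d\left\{\langle g+d,y\rangle-h(g)-\langle d,x\rangle-\frac{\Delta_Q}{2}\|d\|_*^2\right\}
=h^*(x)+\langle g,y-x\rangle+\frac{\|y-x\|^2}{2\Delta_Q}.
\]
Thus $\Delta_Qh^*$ is $2$-uniformly convex. From $h\geq\|\cdot\|_*^2/2$ and $h(0)=0$ we get $0\leq h^*\leq\|\cdot\|^2/2$, so $D\leq\Delta_Q/2$. Theorem~\ref{th:main} applies, because $c(2,2)K_2=\sqrt{8L_{2,Q}D/\varepsilon}\leq T$.
\end{proof}

If the prox only comes within some factor of $D_{p,Q}$, part (i) holds with $D_{p,Q}$ multiplied by that factor. Theorem~\ref{th:main} does not require symmetry, so for general $Q$ it can be applied with the gauge of $Q-Q$.

\section{Explicit Constants on $\ell_p$ Balls}\label{s:lp}
Let $Q$ be the unit $\ell_p$ ball, with $2\leq p<\infty$. The integral of $(p-1)|s|^{p-2}$ over an interval of length $r$ is smallest when the interval is centered at zero, where it equals $2^{2-p}r^{p-1}$. Integrating once more and summing over coordinates shows that $\Psi(x)=2^{p-2}\|x\|_p^p/p$ satisfies~\eqref{eq:uc}, with $D=2^{p-2}/p$.

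For $\sigma=2$ we have $\rho=p+2$ and $c(p,2)^{p+2}\leq8^p2^{2-p}$, so $c(p,2)\leq4$. We also have $D^{2/(p+2)}\leq4$. By Theorem~\ref{th:main}, any budget
\[
T\geq16\left(\frac{L_{2,Q}}{\varepsilon}\right)^{p/(p+2)}
\]
is sufficient. The factor here is absolute, whereas $C(p,2)$ grows like $p/2$. For $1\leq p\leq2$, Corollary~\ref{cor:aff}\,(ii) gives the same bound as in \citep[\S5.1]{AGJ}. The lower bounds used there to establish near optimality when $T\leq n$ are those of \citet{GN15}, and we do not reprove them.

\section{Conclusion}
The adaptive bound~\eqref{eq:agj} follows from a one-step inequality and a sum of powers, once the weights are scaled to the precision and the budget. The resulting method does not use the norm or the exponent $p$, and its iterates do not change when $\Psi$ is rescaled. For a given prox, a single run therefore satisfies the bound for every norm and every $p$ for which a multiple of $\Psi$ satisfies~\eqref{eq:uc}. Our argument does not address the question, left open in \citep{AGJ}, of constructing an efficiently computable optimal prox for a general set $Q$.

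\end{document}
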